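\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\title{One-Step Proofs of Stochastic Stability\\ for the Recency Weighted Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the three main theorems of Aurell and Karreskog on learning from recency-weighted samples: geometric convergence to a unique invariant distribution, concentration of that distribution on minimal CURB blocks, and Gaussian concentration around an approximate mixed equilibrium in $2\times2$ games. Each proof rests on an inequality for a single period of play. No accessibility argument, exit time estimate or approximation by a differential equation is needed. The proofs cover every recency parameter in $(0,1)$, and the constants in the Gaussian bound depend only on the game and the sample size.
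\medskip\\
\textbf{JEL:} C72, C73\\
\textbf{Keywords:} Learning in games, recency, stochastic stability, minimal CURB blocks, coupling, concentration
\end{abstract}

\tableofcontents

\section{Introduction}

A person who meets a strategic situation only once can still learn from what others did before her. In the model of \citet{Young1993}, she samples a finite record of earlier play and, apart from occasional mistakes, best responds to the sample. \citet{AK} replace the finite record by an infinite one, in which the weight of an interaction shrinks by a factor $\beta$ each period. They call the resulting process the \textit{Recency Weighted Sampler} (RWS).

Their main result has three parts, Theorems 3, 5 and 6 of their paper. The RWS forgets its initial state at a geometric rate. When mistakes are rare, it spends almost all of its time near minimal blocks of strategies that are closed under rational behavior (CURB). In games of Matching Pennies type, it stays within a distance of order $\sqrt{1-\beta}$ of an approximate equilibrium, with Gaussian tails.

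The purpose of this paper is to prove all three parts by looking only one period ahead. The first two use the same observation. Suppose that a quantity $v\in[0,1]$ moves to $v'\in[0,1]$, and that $v'\geq v^\beta$ with probability at least $v^M$. For $N=(M+1)/(1-\beta)$ we then have
\begin{equation}
\label{eq:idea}
    \E\big[(v')^N\big]\geq v^{M+\beta N}=v^{N-1}.
\end{equation}
A high power of $v$ therefore increases on average, whatever happens on the unfavorable event. If $v$ measures how close two copies of the process are, this gives ergodicity. If $v$ is the weight of a CURB block, it shows that an error-free stationary process gives the block weight $0$ or $1$. The third part follows from a one-period bound on an exponential moment and Jensen's inequality.

\subsection{Related Literature}

The RWS is a chain with complete connections \citep{DF} and a distance diminishing learning model \citep{Norman}, so its ergodicity belongs to a classical theory. \citet{AK} prove it by constructing histories that reach every open set, bounding the action of the kernel on Lipschitz functions, and covering a compact set of such functions by finitely many balls. The first of these steps is the source of their lower bound on $\beta$.

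The shortest earlier proofs of this kind of ergodicity that we know of are of two types. \citet{KLS}, in the spirit of \citet{HM}, couple trajectories over many periods. They use a distortion estimate for the probabilities of whole paths and a modified metric, with separate bounds for near and distant starting points; see also \citet{Kloeckner}. For expanding maps, \citet{Zweimuller} and \citet{KKM} work with positive functions whose logarithms are Lipschitz. The latter paper splits an observable into two such functions, shows that a fixed share of their mass can be subtracted at each step without leaving the class, and converts the result back to the original norm.

The passage from $N$ to $M+\beta N$ in \eqref{eq:idea} is the familiar bookkeeping of that second method \citep[Proposition 3.1]{KKM}. Obtaining a contraction from a concave function of the distance is also an established technique; see \citet{EM} and the references there. Our simplification is to combine the two. For the metric $1-e^{-\lambda\|x-y\|/2}$, the bookkeeping is itself the proof of contraction, so that path estimates, case distinctions and decompositions of functions all drop out.

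Convergence to minimal CURB blocks under finite memory is due to \citet{Hurkens} and \citet{Young1998}. For the RWS, the only earlier proof we know is that of \citet{AK}, who build a path into a minimal block and compare entrance and exit times. We use the standard reduction to invariant distributions of the error-free process, and identify their supports by \eqref{eq:idea}.

For $2\times2$ games, \citet{AK} combine global stability of the mean dynamic with the finite-horizon approximation of \citet{BW}.\footnote{The proof of their stability result, Lemma 13, uses an inequality of the form $\|a+b\|^2\leq\|a\|^2+\|b\|^2$, which at that point is equivalent to the monotonicity being proved. Their time horizon also depends on the size of the deviation. Neither step is used here.} We use neither. Our Lyapunov function is, up to a rescaling, the one they introduce in their Appendix C for a variance bound, and the cancellation \eqref{eq:orth} appears there as well. \citet{HH} use related functions for perturbed best replies in zero-sum games. Exponentiating a drift inequality is the method of \citet{Hajek}, which \citet{LWY} apply to stochastic approximation. What we add is that the drift of this function also absorbs its fluctuations, so that a single step yields the whole Gaussian bound.

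\subsection{Summary and Outline}

Section~\ref{sec:model} recalls the model, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:concl} concludes. The proofs are in the appendices. They take no lemma from the works above. Beyond calculus and elementary probability, they use only two facts about weak convergence: the probability measures on a compact metric space form a sequentially compact set, and $\mu_n\to\mu$ implies $\limsup_n\mu_n(F)\leq\mu(F)$ for closed $F$ (the Portmanteau theorem).

\section{The Recency Weighted Sampler}
\label{sec:model}

Consider a two-player game $G$ in which player $i$ has a set $S_i$ of $m_i<\infty$ pure strategies. Write $S=S_1\times S_2$, and let $-i$ be the opponent of $i$. The state space is the product of simplices $\square(S)=\Delta(S_1)\times\Delta(S_2)\subset\mathbb{R}^{m_1+m_2}$. Its diameter in the Euclidean norm $\|\cdot\|$ is at most $2$. The vertex corresponding to a profile $s\in S$ is denoted by $e_s$. The parameters are a sample size $k\geq1$, a recency parameter $\beta\in(0,1)$ and an error probability $\varepsilon\in[0,1]$.

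\subsection{The Stochastic Best Reply}

In state $x=(x_1,x_2)$, player $i$ draws $k$ strategies independently from $x_{-i}$. With probability $1-\varepsilon$ she chooses uniformly among her pure best replies to the empirical distribution of this sample. Otherwise she chooses uniformly from $S_i$. The two players act independently.

Let $\sigma_\varepsilon(x,s)$ be the probability that $s$ is played. Summing over the finitely many samples shows that $\sigma_\varepsilon(x,s)$ is a polynomial in $(\varepsilon,x)$. Since both players may err,
\begin{equation}
\label{eq:lower}
    \sigma_\varepsilon(x,s)\geq\frac{\varepsilon^2}{m_1m_2}.
\end{equation}

\subsection{Dynamics and Markovianity}
\label{sec:markov}

The state is the geometrically weighted average of past play. After $s$ is played in state $x$, the new state is
\begin{equation}
\label{eq:dyn}
    x'=\beta x+(1-\beta)e_s.
\end{equation}
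Throughout, a prime on a state refers to the next period. The RWS is the Markov chain with kernel
\[
    P_\varepsilon\varphi(x)=\sum_{s\in S}\sigma_\varepsilon(x,s)\,\varphi\big(\beta x+(1-\beta)e_s\big).
\]
A probability measure $\mu$ on $\square(S)$ is \textit{invariant} if $\mu P_\varepsilon=\mu$.

For continuous $\varphi$, the function $P_\varepsilon\varphi(x)$ is uniformly continuous in $(\varepsilon,x)$. This has two standard consequences. First, an invariant distribution exists: for any initial distribution $\nu$, every weak limit point of $n^{-1}\sum_{t<n}\nu P_\varepsilon^t$ is one. Second, if $\varepsilon_n\to0$ and $P_{\varepsilon_n}$-invariant distributions $\mu_n$ converge weakly to $\mu$, then $\mu$ is $P_0$-invariant, because
\[
    \int P_0\varphi\,d\mu=\lim_n\int P_{\varepsilon_n}\varphi\,d\mu_n=\lim_n\int\varphi\,d\mu_n=\int\varphi\,d\mu.
\]

\section{Main Results}
\label{sec:results}

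Theorems~\ref{thm:erg}, \ref{thm:curb} and~\ref{thm:nash} below contain Theorems 3, 5 and 6 of \citet{AK}, respectively. The originals assume $\beta>1-1/\max\{m_1,m_2\}$. Here $\beta\in(0,1)$ is arbitrary.

\subsection{Ergodicity}

For $\alpha\geq1$, the Wasserstein distance is defined by $W_\alpha(\mu,\nu)^\alpha=\inf\E\|X-Y\|^\alpha$, the infimum being over all pairs with $X\sim\mu$ and $Y\sim\nu$. The following property is what \citet{AK} call uniform ergodicity.\footnote{The total variation version is false unless $\square(S)$ is a point. If $x-y$ avoids a certain countable set, then $P_\varepsilon^n(x,\cdot)$ and $P_\varepsilon^n(y,\cdot)$ have disjoint finite supports for every $n$.}

\begin{theorem}
\label{thm:erg}
If $\varepsilon>0$, then $P_\varepsilon$ has a unique invariant distribution $\mu^*_\varepsilon$. There is a $\theta\in(0,1)$ such that, for every initial distribution $\nu$,
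\[
    W_\alpha(\nu P_\varepsilon^n,\mu^*_\varepsilon)^\alpha\leq2^\alpha\theta^n,\qquad\alpha\geq1,\ n\geq0.
\]
The same holds for every chain of the form \eqref{eq:dyn} whose choice probabilities are positive Lipschitz functions on $\square(S)$.
\end{theorem}

The proof is in Appendix~\ref{app:erg}.

\subsection{Convergence to Minimal CURB Configurations}

A \textit{block} is a nonempty product $C=C_1\times C_2\subset S$. As in \citet{AK}, the notion of \citet{Basu} is applied to those beliefs that a sample of size $k$ can produce.

\begin{definition}
A block $C$ is CURB if, for $i=1,2$, all best replies of player $i$ to all samples of size $k$ from $C_{-i}$ lie in $C_i$. It is minimal if it contains no other CURB block. Let $\mathscr{C}$ be the family of minimal CURB blocks, and put
\[
    B_\delta(\mathscr{C})=\bigcup_{C\in\mathscr{C}}\big\{x\in\square(S):x_i(C_i)\geq1-\delta,\ i=1,2\big\}.
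\]
\end{definition}

\subsubsection{Concentration on Minimal CURB Blocks}

When errors are rare, the state puts nearly all its weight on one minimal block at a time.

\begin{theorem}
\label{thm:curb}
For every $\delta>0$,
\[
    \lim_{\varepsilon\to0}\mu^*_\varepsilon\big(B_\delta(\mathscr{C})\big)=1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:curb}.

\subsubsection{Behavior Inside Minimal CURB Blocks}

Let $\rho(x)=\sum_s\sigma_\varepsilon(x,s)e_s$ be expected play in state $x$. The stationary points of the mean-value process $\dot x=\rho(x)-x$ are the fixed points of $\rho$. The next theorem concerns $2\times2$ games whose only Nash equilibrium is completely mixed. All we use is that they have no pure equilibrium.\footnote{This is the Matching Pennies class treated in Appendix B of \citet{AK}. Coordination games are not included, and for them $\rho$ can have several fixed points.}

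\begin{theorem}
\label{thm:nash}
Let $G$ be a $2\times2$ game with no pure Nash equilibrium. For each $\varepsilon\in[0,1]$, the map $\rho$ has a unique fixed point $x^*$. There is a $K>0$, depending only on $G$ and $k$, such that every invariant distribution $\mu$ of $P_\varepsilon$ satisfies
\[
    \mu\big(\|x-x^*\|_\infty\geq\eta\big)\leq e^8\exp\left(-\frac{K\eta^2}{1-\beta}\right),\qquad\eta>0.
\]
In particular, this holds for $\mu=\mu^*_\varepsilon$ when $\varepsilon>0$.
\end{theorem}

The proof, in Appendix~\ref{app:nash}, allows samples that leave a player indifferent. Because the case $\varepsilon=0$ is covered, the bound carries over to larger games. \citet[Appendix C]{AK} outline such an extension with a bound of order $(1-\beta)/\eta^2$. In Appendix~\ref{app:ext} we obtain it with the Gaussian bound.

\begin{corollary}
\label{cor:ext}
Suppose that each $C\in\mathscr{C}$ is either a single profile or a $2\times2$ subgame with no pure equilibrium. Let $x^*_C\in\square(S)$ be the corresponding vertex in the first case, and the fixed point of the subgame for $\varepsilon=0$ in the second. There is a $K>0$, depending only on $G$ and $k$, such that
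\[
    \limsup_{\varepsilon\to0}\mu^*_\varepsilon\Big(\min_{C\in\mathscr{C}}\|x-x^*_C\|_\infty\geq\eta\Big)\leq e^8\exp\left(-\frac{K\eta^2}{1-\beta}\right),\qquad\eta>0.
\]
\end{corollary}

\section{Conclusions and Outlook}
\label{sec:concl}

The long-run properties of the RWS can be read off from one period of play, given suitable test functions. These are an exponential of the distance between two states, a power of the weight of a block, and an exponential of the integrated response probabilities. Only the last is special to $2\times2$ games, and an analogue for larger blocks would extend Theorem~\ref{thm:nash}. Like the original arguments, ours do not determine which minimal blocks keep positive mass as errors vanish.

\appendix

\section{The Basic Properties of the Learning Process}

\subsection{Proof of Theorem~\ref{thm:erg}}
\label{app:erg}

Write $\sigma=\sigma_\varepsilon$, and for two states $x,y$ let $r=\|x-y\|/2\in[0,1]$. Each $\sigma(\cdot,s)$ is Lipschitz and, by \eqref{eq:lower}, bounded away from zero. Its logarithm is therefore Lipschitz, so there is an $M>0$ such that
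\[
    \sigma(y,s)\geq q\,\sigma(x,s),\qquad q:=e^{-Mr},
\]
for all $x,y,s$. Couple two copies of the chain, at $x$ and $y$, as follows. With probability $q$, both play the same profile, drawn from $\sigma(x,\cdot)$. Otherwise they draw independently, from $\sigma(x,\cdot)$ and $(\sigma(y,\cdot)-q\sigma(x,\cdot))/(1-q)$ respectively. In the first case their distance is multiplied by $\beta$.

Put $\lambda=(M+1)/(1-\beta)$ and $d(x,y)=1-e^{-\lambda r}$. Using in turn $d\leq1$, $M+\beta\lambda=\lambda-1$, $e^r\geq1+r$ and $d(x,y)\leq\lambda r$, we get
\begin{equation}
\label{eq:contract}
    \E\,d(x',y')\leq1-e^{-Mr}e^{-\lambda\beta r}=1-e^{r}e^{-\lambda r}\leq d(x,y)-re^{-\lambda}\leq\theta\,d(x,y),
\end{equation}
where $\theta=1-e^{-\lambda}/\lambda\in(0,1)$.

Start one copy from $\nu$ and the other from an invariant distribution $\mu$, and let $2r_n$ be their distance after $n$ coupled steps. By concavity, $(1-e^{-\lambda})r\leq d(x,y)\leq1-e^{-\lambda}$, so iterating \eqref{eq:contract} gives $\E r_n\leq\theta^n$. Hence
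\[
    W_\alpha(\nu P_\varepsilon^n,\mu)^\alpha\leq2^\alpha\,\E r_n^\alpha\leq2^\alpha\theta^n.
\]
If $\nu$ is also invariant, letting $n\to\infty$ shows that $\nu=\mu$. Only positivity and Lipschitz continuity of $\sigma$ were used. \qed

\subsection{Proof of Theorem~\ref{thm:curb}}
\label{app:curb}

Let $\supp x$ denote the block $\supp x_1\times\supp x_2$.

\begin{lemma}
\label{lem:support}
If $\mu$ is $P_0$-invariant, then $\supp x\in\mathscr{C}$ for $\mu$-almost every $x$.
\end{lemma}

\begin{proof}
\textit{Step 1. The support is CURB.} Draw $x$ from $\mu$ and play one period. By \eqref{eq:dyn}, $\supp x_i'=\supp x_i\cup\{s_i\}$. By invariance the two supports have the same expected size, so $s_i\in\supp x_i$ almost surely. Every best reply to a sample from $\supp x_{-i}$ is played with positive probability. Hence $\supp x$ is CURB for almost every $x$.

\textit{Step 2. Every CURB block has weight $0$ or $1$.} Let $C$ be CURB and put $v(x)=x_1(C_1)\,x_2(C_2)$. With probability $v(x)^k$ both samples come entirely from $C$. In that case $s\in C$, and since $\beta a+1-\beta\geq a^\beta$ for $a\geq0$, we have $v(x')\geq v(x)^\beta$. For $N=(k+1)/(1-\beta)$ it follows that
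\[
    P_0(v^N)\geq v^{k+\beta N}=v^{N-1}.
\]
Integrating against $\mu$ gives $\int v^{N-1}(1-v)\,d\mu\leq0$. Thus $v\in\{0,1\}$ almost everywhere.

There are finitely many blocks, so almost every $x$ satisfies Step 1, and Step 2 for all $C$. The support of such an $x$ contains a minimal CURB block $C$. This block has positive weight, hence weight $1$, and so $\supp x=C$.
\end{proof}

Every sequence $\varepsilon_n\to0$ has a subsequence along which $\mu^*_{\varepsilon_n}$ converges weakly. The limit $\mu$ is $P_0$-invariant by Section~\ref{sec:markov}. The closed set
\[
    F=\big\{x:\min_i x_i(C_i)\leq1-\delta\text{ for all }C\in\mathscr{C}\big\}
\]
contains the complement of $B_\delta(\mathscr{C})$, and $\mu(F)=0$ by Lemma~\ref{lem:support}. By the Portmanteau theorem, $\mu^*_{\varepsilon_n}(F)\to0$ along the subsequence. Since the sequence was arbitrary, the theorem follows. \qed

\section{Concentration Around Approximate Nash Equilibrium}
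\label{app:nash}

Let $G$ be a $2\times2$ game with no pure equilibrium. Each of the four profiles admits a strictly profitable deviation, and no two of these deviations reverse each other, so they form a cycle of length four. We may therefore label $S_1=S_2=\{0,1\}$ so that player 1 strictly prefers to match her opponent and player 2 strictly prefers to mismatch.

Identify $x_i$ with the weight it gives to strategy $1$. This preserves $\|\cdot\|_\infty$. The state space becomes $[0,1]^2$, with Euclidean norm $\|\cdot\|$, and \eqref{eq:dyn} reads
\[
    x'=x+h(s-x),\qquad h:=1-\beta.
\]

\subsection{The Fixed Point of the Expected Best Reply}

In the absence of errors, let $f_2(x_2)$ be the probability that player 1 plays $1$, and $f_1(x_1)$ the probability that player 2 plays $0$. Then
\begin{equation}
\label{eq:rho}
    \rho(x)=\Big(\tfrac\varepsilon2+(1-\varepsilon)f_2(x_2),\ \ 1-\tfrac\varepsilon2-(1-\varepsilon)f_1(x_1)\Big).
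\end{equation}
Payoff differences are affine in the number $j$ of ones in the sample. Each $f_i(z)$ is therefore of the form $\sum_jb_j\binom kjz^j(1-z)^{k-j}$ with $0=b_0\leq\dots\leq b_k=1$, where a tie gives $b_j=1/2$. Its derivative is $k\sum_{j<k}(b_{j+1}-b_j)\binom{k-1}{j}z^j(1-z)^{k-1-j}$, so
\begin{equation}
\label{eq:f}
    f_i(0)=0,\qquad f_i(1)=1,\qquad0<f_i'\leq k\ \text{ on }(0,1).
\end{equation}

Eliminating $x_2$ from $x=\rho(x)$ leaves a fixed point equation for a continuous nonincreasing map of $[0,1]$ to itself. Hence $\rho$ has exactly one fixed point $x^*$.

This point is interior. For $\varepsilon>0$ that is clear from \eqref{eq:rho}. For $\varepsilon=0$, a coordinate in $\{0,1\}$ would force the other into $\{0,1\}$, with both $x_1^*=x_2^*$ and $x_2^*=1-x_1^*$, which is impossible. The solutions $(\varepsilon,x)\in[0,1]^3$ of $x=\rho(x)$ form a compact set. Consequently, one compact interval $J\subset(0,1)$ contains $x_1^*$ and $x_2^*$ for all $\varepsilon$.

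\subsection{Proof of Theorem~\ref{thm:nash}}

\textit{Step 1. The Lyapunov function.} Define
\[
    V(x)=\sum_{i=1}^2\int_{x_i^*}^{x_i}\big(f_i(z)-f_i(x_i^*)\big)\,dz,\qquad g=\nabla V(x),\qquad u=\langle g,x-x^*\rangle.
\]
Thus $g_i=f_i(x_i)-f_i(x_i^*)$. By \eqref{eq:rho}, $\rho(x)-x^*=(1-\varepsilon)(g_2,-g_1)$, and so
\begin{equation}
\label{eq:orth}
    \langle g,\rho(x)-x^*\rangle=0.
\end{equation}
Moreover, for some $c>0$ depending only on $G$ and $k$,
\begin{equation}
\label{eq:V}
    u\geq V(x),\qquad u\geq\|g\|^2/k,\qquad V(x)\geq c\|x-x^*\|^2.
\end{equation}
The first inequality holds because $f_i$ is increasing, and the second because $0\leq f_i'\leq k$. For the third, Taylor's formula writes the $i$th term of $V$ as
\[
    (x_i-x_i^*)^2\int_0^1(1-t)\,f_i'\big(x_i^*+t(x_i-x_i^*)\big)\,dt.
\]
By \eqref{eq:f}, the integral is a positive continuous function of $(x_i,x_i^*)$ on the compact set $[0,1]\times J$.

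\textit{Step 2. One period.} Fix $x$. The Hessian of $V$ is at most $k$ times the identity, and $\|s-x\|^2\leq2$. Taylor's formula and \eqref{eq:orth} give
\begin{equation}
\label{eq:taylor}
    V(x')\leq V(x)+h\langle g,s-\rho(x)\rangle-hu+kh^2.
\end{equation}
A random variable $\xi\in[0,1]$ satisfies $\E e^{a(\xi-\E\xi)}\leq e^{a^2/8}$ for all real $a$ \citep{Hoeffding}.\footnote{The logarithm of the left side and its first derivative vanish at $a=0$. Its second derivative is the variance of a distribution on $[0,1]$, and so is at most $1/4$.} The coordinates of $s$ are independent and $\E s=\rho(x)$, so by \eqref{eq:V},
\[
    \E\exp\Big(\frac4k\langle g,s-\rho(x)\rangle\Big)\leq\exp\Big(\frac{2\|g\|^2}{k^2}\Big)\leq\exp\Big(\frac{2u}{k}\Big).
\]
Let $\Phi=\exp(4V/(kh))$. Multiply \eqref{eq:taylor} by $4/(kh)$, exponentiate and take expectations. Since $u\geq V(x)$, the result is
\begin{equation}
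\label{eq:drift}
    P_\varepsilon\Phi(x)\leq\Phi(x)\,e^{4h-2u/k}\leq e^{4h}\,\Phi(x)^{1-h/2}.
\end{equation}

\textit{Step 3. Invariance.} Let $Z=\int\Phi\,d\mu$, which is finite because $\Phi$ is bounded. Invariance, \eqref{eq:drift} and Jensen's inequality give $Z\leq e^{4h}Z^{1-h/2}$, that is, $Z\leq e^8$. By Markov's inequality and the last bound in \eqref{eq:V},
\[
    \mu\big(\|x-x^*\|_\infty\geq\eta\big)\leq e^8\exp\Big(-\frac{4c\eta^2}{kh}\Big).
\]
This is the theorem with $K=4c/k$. \qed

\section{Extension of Theorem~\ref{thm:nash}}
\label{app:ext}

We prove Corollary~\ref{cor:ext}. Let $F$ be the closed set whose measure is to be bounded. Choose $\varepsilon_n\to0$ along which the upper limit is attained and $\mu^*_{\varepsilon_n}$ converges weakly to a $P_0$-invariant distribution $\mu$. By the Portmanteau theorem it suffices to bound $\mu(F)$.

By Lemma~\ref{lem:support}, $\mu$ is carried by the disjoint sets $A_C=\{x:\supp x=C\}$, $C\in\mathscr{C}$. Since $C$ is CURB, the error-free chain never leaves $A_C$, and there it coincides with the error-free RWS of the subgame $C$. Whenever $\mu(A_C)>0$, the conditional distribution $\mu(\cdot\mid A_C)$ is therefore invariant for that subgame. If $C$ is a single profile, then $\mu(F\mid A_C)=0$. Otherwise Theorem~\ref{thm:nash} with $\varepsilon=0$ bounds $\mu(F\mid A_C)$. Taking the smallest of the finitely many constants $K$ and averaging over $C$ completes the proof. \qed

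\end{document}
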